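# A Parlett–Kahan theorem for the inexact simplified Jacobi-Davidson method for the Hermitian matrix eigenproblem

Claude

*Autonomous unpublished manuscript*

**Abstract** The simplified Jacobi-Davidson (JD) method is considered for a Hermitian matrix, with the correction equations solved only to a fixed relative residual $\xi<1$. We show that the Parlett–Kahan theorem on the exact Rayleigh quotient iteration (RQI) carries over to this method for every such $\xi$, every inner solver and every starting vector. Along any infinite sequence of iterates the residual norms decrease, and the iterates approach either an eigenspace or a 2-cycle of bisectors of two eigenvectors. The total variation of the Rayleigh quotients is at most $40/(1-\xi^2)$ times the initial residual norm, whatever the spectrum. Misconvergence is impossible once both the residual norm and the eigenvalue error are below half the gap. With preconditioned CG or MINRES, the method converges to an eigenpair from almost every starting vector, provided that the matrix and the preconditioner satisfy an explicit generic condition. Some such condition is needed: for every $\xi\in(1/\sqrt3,1)$ there is a $4\times4$ matrix for which unpreconditioned MINRES leads to a 2-cycle from an open set of starting vectors.

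**Keywords:** eigenvalue, Hermitian matrix, inexact, simplified JD, RQI, global convergence, misconvergence, MINRES

**MSC(2020):** 65F15, 65F10

## 1 Introduction

Let an eigenpair of a large Hermitian matrix $A$ be sought. Among single vector methods, the Rayleigh quotient iteration (RQI) stands out because its behavior is known from every starting vector. Parlett and Kahan [1] (see [2, Theorem 4.9.1]) proved that its residual norms never increase, and that its iterates tend either to an eigenvector or to a 2-cycle formed by the bisectors of two eigenvectors. Batterson and Smillie [3] proved that the second case occurs only for a null set of starting vectors. These theorems assume exact solution of the linear systems, which is rarely affordable for a large $A$.

With exact solves, the RQI coincides with the Jacobi-Davidson (JD) method [4] without subspace acceleration, called the simplified JD method. With inexact solves the two differ, and the available analyses assume a good starting vector. For the inexact RQI, Jia and Wang [5] showed that a relative inner residual $\xi<1$ does not by itself prevent misconvergence; see [6–8] for further local results. For the inexact simplified JD method and the smallest eigenvalue, van den Eshof [9] obtained the local convergence factor $\xi(\lambda_n-\lambda_1)/(\lambda_2-\lambda_1)$. Jia and Wang [5] sharpened this bound and observed convergence for tolerances far too large for it to apply.

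Close enough to a simple eigenvector, this observation agrees with the theory of inexact Newton methods [10]; see also [11]. Notay [12] treated CG inner solves when the Rayleigh quotient is already below $(\lambda_1+\lambda_2)/2$. Hochstenbach and Notay [13] related the inner and outer residual norms in order to design stopping criteria. The global results of Aishima [14] concern the JD method with Rayleigh–Ritz extraction. They rest on the monotonicity of extreme Ritz values, which the simplified method lacks.

In this paper we give a global theory of the unmodified inexact simplified JD method. The main results are the following.

1. The Parlett–Kahan alternative holds for every infinite sequence of iterates, for every $\xi<1$ and arbitrary directions of the inner residuals (Theorem 2.4). The key step is a bound on the total variation of the Rayleigh quotients that involves neither the dimension nor the spectrum (Theorem 2.2). No such bound holds for the inexact RQI with a fixed positive tolerance.

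2. If the residual norm and the distance of the Rayleigh quotient from an eigenvalue are both less than half the gap at that eigenvalue, the method converges to it, with asymptotic factor at most $\xi$ (Theorem 2.3). The eigenvalue may be interior or multiple.

3. For $n\geqslant3$ and preconditioned CG or MINRES, the 2-cycles attract only a null set under an explicit nondegeneracy condition (Theorem 3.1). For each $A$ with simple eigenvalues, the condition holds for almost every preconditioner. For each preconditioner that is not a multiple of $I$, it holds for almost every $A$. With unpreconditioned MINRES and $\xi>1/\sqrt3$, the 2-cycles can attract an open set (Theorem 3.5).

Section 2 treats arbitrary inner solvers and ends with a comparison with the inexact RQI. Section 3 treats CG and MINRES and ends with the example of nonconvergence.

We use the following notation. The scalars are real or complex, and arithmetic is exact. The $n\times n$ matrix $A$ has eigenvalues $\lambda_1\leqslant\cdots\leqslant\lambda_n$ and orthonormal eigenvectors $x_1,\ldots,x_n$. The superscript $*$ is the conjugate transpose and $\|\cdot\|$ is the 2-norm. For a unit vector $u$ we write
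$$\theta=u^*Au,\quad r=(A-\theta I)u,\quad \rho=\|r\|,\quad P=I-uu^*,\quad C=P(A-\theta I)P.$$
Subscripts and primes on these symbols follow those on $u$. Finally, $\omega=1-\xi^2$.

## 2 The inexact simplified JD method with an arbitrary inner solver

### 2.1 The method

**Algorithm 1: The inexact simplified JD method**

- Choose a unit vector $u_1$ and a tolerance $0\leqslant\xi<1$.
- For $k=1,2,\ldots$, compute $\theta_k$ and $r_k$, and stop if $r_k=0$. Otherwise find any $t_k$ with
$$t_k\perp u_k,\qquad \|C_kt_k+r_k\|\leqslant\xi\rho_k,\tag{2.1}$$
and set $u_{k+1}=(u_k+t_k)/\|u_k+t_k\|$.

We say that the algorithm *breaks down* if no $t_k$ satisfies (2.1). This can happen only if $C_k$ is singular on $u_k^\perp$. The range of $\xi$ cannot be enlarged, since $\xi=1$ admits $t_k=0$.

We first examine one step. Let $t\perp u$ be any nonzero vector, and let $s=Ct+r$ be its inner residual, so that $s\perp u$. Put
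$$v=t/\|t\|,\qquad c=(1+\|t\|^2)^{-1/2},\qquad \sigma=c\|t\|.$$
Then $c^2+\sigma^2=1$ and the new vector is $u'=cu+\sigma v$. Define
$$a=v^*Cv,\quad b=r^*v,\quad \eta=v^*s,\quad d=\theta'-\theta,\quad p=r-\bar bv.$$
The vector $p$ is orthogonal to $u$ and $v$, and $\|p\|^2=\rho^2-|b|^2$.

**Lemma 2.1.** *The following identities hold:*
$$(A-\theta I)u'=\sigma b\,u+c\,s,\tag{2.2}$$
$$\rho^2-\rho'^2=d^2+\sigma^2\|p\|^2+c^2(\rho^2-\|s\|^2),\tag{2.3}$$
$$d=c\sigma(b+\eta),\qquad \operatorname{Im}\eta=-\operatorname{Im}b,\qquad ad=-c^2(|b|^2-|\eta|^2).\tag{2.4}$$

*Proof.* We have $(A-\theta I)(u+t)=r+Ct+(r^*t)u$, and multiplying by $c$ gives (2.2). Taking norms yields
$$\rho'^2+d^2=\sigma^2|b|^2+c^2\|s\|^2,\tag{2.5}$$
which is equivalent to (2.3).

Premultiplying (2.2) by $u'^*$ gives $d=c\sigma(b+\eta)$. Since $d$ is real, $\operatorname{Im}\eta=-\operatorname{Im}b$. From $Ct=s-r$ we get $a=(c/\sigma)\operatorname{Re}(\eta-b)$. Hence $ad=-c^2\big((\operatorname{Re}b)^2-(\operatorname{Re}\eta)^2\big)$, which is the last identity. □

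Relations of the type (2.2) and (2.5) are known [12, 13]. By (2.3), every correction with $\|s\|\leqslant\rho$ gives $\rho'\leqslant\rho$, and the residual norms in Algorithm 1 decrease strictly.

### 2.2 Convergence analysis

Identity (2.3) shows that the increments of $\theta_k$ are square summable. We now prove that they are summable, with a bound independent of $A$.

**Theorem 2.2.** *For every infinite sequence generated by Algorithm 1 and every $k$,*
$$\sum_{j\geqslant k}|\theta_{j+1}-\theta_j|\leqslant\frac{40}{1-\xi^2}\,\rho_k.\tag{2.6}$$

*Proof.* Put $h_j=\min\{|a_j|,2\rho_j\}$. Fix $j$. Unprimed symbols refer to step $j$ and primed ones to step $j+1$. Define $\varepsilon>0$ by $\omega\varepsilon^2\rho^2=\rho_j^2-\rho_{j+2}^2$. We claim that
$$2|d|\leqslant h'-h+20\varepsilon^2\rho.\tag{2.7}$$
If $\varepsilon>1/2$, this follows from $|d|\leqslant\rho$ and $h\leqslant2\rho$. So let $\varepsilon\leqslant1/2$.

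By (2.1) and (2.3),
$$\rho^2-\rho'^2\geqslant d^2+\omega(\sigma^2\|p\|^2+c^2\rho^2)=d^2+\omega(\|p\|^2+c^2|b|^2),$$
and the same holds at step $j+1$. Therefore
$$|d|,\quad c\rho,\quad(\|p\|^2+c^2|b|^2)^{1/2},\quad c'\rho',\quad\|p'\|\quad\text{are all at most }\varepsilon\rho.\tag{2.8}$$
Also $\rho'^2\geqslant3\rho^2/4$, so that $\sigma^2\geqslant3/4$ and $\sigma'^2\geqslant2/3$. From $Cv=(c/\sigma)(s-r)$ and its primed version we obtain
$$h=|a|,\qquad h'=|a'|,\qquad\|C'v'\|\leqslant2c'\rho'/\sigma'\leqslant\sqrt6\,\varepsilon\rho.\tag{2.9}$$
Next, (2.3) gives $\sigma^2\|p\|^2\leqslant\omega\rho^2/4$. Thus $\|p\|^2\leqslant\omega\rho^2$, that is, $|b|\geqslant\xi\rho\geqslant|\eta|$. By (2.4), $ad\leqslant0$, and so
$$|a-2d|=h+2|d|.\tag{2.10}$$

Let $w=\sigma u-cv$. The pairs $u,v$ and $u',w$ are orthonormal bases of the same plane. Computing the trace of the compression of $A$ in both bases gives $\theta'+w^*Aw=2\theta+a$, or
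$$w^*C'w=a-2d.\tag{2.11}$$
We show that this number differs from $a'=v'^*C'v'$ only at second order in $\varepsilon$.

Apply $P'(A-\theta'I)$ to $u=cu'+\sigma w$. Since $(A-\theta'I)u=p+\bar bv-du$, $P'v=-cw$ and $P'u=\sigma w$, we get
$$\sigma C'w=(p-c\bar bw)-d\sigma w-cr'.$$
Hence, by (2.8),
$$\|C'w\|\leqslant3\varepsilon\rho/\sigma\leqslant2\sqrt3\,\varepsilon\rho.\tag{2.12}$$

Applying $P'$ to (2.2) gives $r'=\sigma^2bw+cP's$. We also have $r'=\bar b'v'+p'$. So $r'$ lies within $\varepsilon\rho$ of each of the lines spanned by $w$ and by $v'$, and
$$\sin\angle(w,v')\leqslant2\varepsilon\rho/\rho'\leqslant4\varepsilon/\sqrt3.$$
After multiplying $w$ by a scalar of modulus one, which affects neither (2.11) nor (2.12), we have $\|v'-w\|\leqslant\sqrt2\sin\angle(w,v')$. Then (2.9) and (2.12) yield
$$|a'-(a-2d)|=\big|\operatorname{Re}\,(v'-w)^*C'(v'+w)\big|\leqslant\frac{4\sqrt2}{\sqrt3}\big(\sqrt6+2\sqrt3\big)\varepsilon^2\rho<20\varepsilon^2\rho.$$
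Together with (2.10), this proves (2.7).

Finally, $\varepsilon^2\rho\leqslant2(\rho_j-\rho_{j+2})/\omega$. Summing (2.7) and using $h_N\leqslant2\rho_N$, we obtain
$$2\sum_{j=k}^{N-1}|d_j|\leqslant h_N+\frac{40}{\omega}(\rho_k+\rho_{k+1}-\rho_N-\rho_{N+1})\leqslant\frac{80}{\omega}\rho_k.\qquad\square$$

We have not tried to optimize the constant. The theorem limits how far the method can misconverge, even inside a dense cluster of eigenvalues. When there is a gap, misconvergence can be excluded altogether.

**Theorem 2.3.** *Let $\lambda$ be an eigenvalue of $A$ of any multiplicity, at distance $\delta$ from the rest of the spectrum. Let $\phi_k$ be the angle between $u_k$ and its eigenspace, and put $q_k=2\rho_k/\delta$. Assume that*
$$|\theta_1-\lambda|\leqslant\delta/2,\qquad\rho_1<\delta/2.\tag{2.13}$$
*Then Algorithm 1 does not break down. Its iterates satisfy $|\theta_k-\lambda|\leqslant\rho_k$, $\phi_k\leqslant\frac12\arcsin q_k$ and*
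$$q_{k+1}\leqslant q_k\sqrt{\xi^2+(1-\xi^2)q_k^2}.\tag{2.14}$$
*Thus it either stops at an eigenvector for $\lambda$, or $\theta_k\to\lambda$, $\phi_k\to0$ and $\limsup\rho_{k+1}/\rho_k\leqslant\xi$.*

*Proof.* Let $U$ be the set of unit vectors satisfying (2.13), and let $\Pi$ be the orthogonal projector onto the eigenspace. For any unit vector, some eigenvalue lies within $\rho$ of $\theta$. Hence no unit vector with $\rho<\delta/2$ has $\theta=\lambda\pm\delta/2$, and $\ell=|\theta-\lambda|\leqslant\rho$ on $U$. For $u\in U$ we also have
$$\rho^2\geqslant\ell^2\cos^2\phi+(\delta-\ell)^2\sin^2\phi.$$
The right side would be at least $\delta^2/4$ if $\phi\geqslant\pi/4$, so $\phi<\pi/4$. Minimizing it over $\ell$ gives $\rho\geqslant\delta\sin\phi\cos\phi$. Thus $\phi\leqslant\frac12\arcsin q$.

Let $u\in U$, and suppose that $Cv=0$ for a unit vector $v\perp u$. Then $(A-\theta I)v=bu$ with $b=r^*v$. So $v$ has Rayleigh quotient $\theta$ and residual norm $|b|\leqslant\rho$, and $v\in U$. If $b\neq0$, then $(\lambda-\theta)\Pi v=b\Pi u$ shows that $u$ and $v$ make angles less than $\pi/4$ with the same line. This contradicts $u\perp v$. Hence $r$ is orthogonal to the null space of $C$, the correction equation is solvable, and there is no breakdown at $u$.

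Now let $t$ satisfy (2.1). For $0\leqslant\tau\leqslant1$, the correction $\tau t$ has inner residual $(1-\tau)r+\tau s$, of norm at most $\rho$. By (2.3), the outer residual norm stays below $\delta/2$ along the whole arc from $u$ to $u'$. The Rayleigh quotient therefore never equals $\lambda\pm\delta/2$ on this arc, and $u'\in U$.

It remains to prove (2.14). Put $x=\Pi u/\|\Pi u\|$. Since $\Pi r=(\lambda-\theta)\Pi u$ and $r\perp u$,
$$\|\Pi r\|=|(Px)^*r|\leqslant\rho\sin\phi.$$
Write $\|\Pi r\|=\rho\sin\psi$ with $0\leqslant\psi\leqslant\phi$. Both $\psi$ and $\phi'$ are at most $\frac12\arcsin q$, so
$$\sigma|b|=|r^*u'|\leqslant\rho\sin(\psi+\phi')\leqslant\rho q.$$
By (2.5) and $|b|\leqslant\rho$, we have $\rho'^2\leqslant\xi^2\rho^2+(1-\xi^2)\sigma^2|b|^2$, and (2.14) follows. The last assertion follows because $q_k\leqslant q_1<1$. □

The strict inequality in (2.13) cannot be relaxed. For $A=\operatorname{diag}(\lambda,\lambda+\delta)$ and $u_1=(1,1)^*/\sqrt2$ we have $\rho_1=\delta/2$ and $C_1=0$, so the algorithm breaks down.

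The spread $\lambda_n-\lambda_1$ does not appear in (2.14). This agrees with [5, Table 2], where $\xi=0.01$ and the last four ratios $\rho_{k+1}/\rho_k$ lie between $0.005$ and $0.01$, although the factor of [9] is $0.88$.

We can now describe the behavior from an arbitrary starting vector.

**Theorem 2.4.** *Let $A$ be any Hermitian matrix, let $0\leqslant\xi<1$, and let $(u_k)$ be any infinite sequence generated by Algorithm 1. Then $\rho_k$ decreases to a limit $\rho_\infty$, $\theta_k$ converges to a limit $\theta_\infty$, and exactly one of the following holds.*

(i) *$\rho_\infty=0$. Then $\theta_\infty$ is an eigenvalue, the angle between $u_k$ and its eigenspace tends to zero, and $\limsup\rho_{k+1}/\rho_k\leqslant\xi$.*

(ii) *$\rho_\infty>0$. Then $\theta_\infty\pm\rho_\infty$ are both eigenvalues, and there are associated unit eigenvectors $y_\pm$ and scalars $\gamma_k$ of modulus one such that*
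$$\gamma_ku_k-\frac{y_++(-1)^ky_-}{\sqrt2}\to0.\tag{2.15}$$

*Proof.* The two limits exist by (2.3) and Theorem 2.2. If $\rho_\infty=0$, then $\theta_\infty$ is an eigenvalue, and Theorem 2.3 applies from some index on. This gives (i).

Let $\rho_\infty>0$ and put $B=A-\theta_\infty I$. By (2.3), $c_k\to0$ and $p_k\to0$, so $|b_k|\to\rho_\infty$. From $r_k=\bar b_kv_k+p_k$ and (2.2) we get
$$Bu_k=\bar b_ku_{k+1}+o(1),\qquad Bu_{k+1}=b_ku_k+o(1).$$
Hence $(B^2-\rho_\infty^2I)u_k\to0$. Let $\Pi_\pm$ be the orthogonal projectors onto the null spaces of $B\mp\rho_\infty I$. Then $(I-\Pi_+-\Pi_-)u_k\to0$. Since $u_k^*Bu_k\to0$, both norms $\|\Pi_\pm u_k\|$ tend to $1/\sqrt2$. In particular, $\theta_\infty\pm\rho_\infty$ are eigenvalues.

By (2.4), $|d_k|\geqslant c_k\sigma_k(|b_k|-\xi\rho_k)$, and the factor multiplying $c_k$ tends to $(1-\xi)\rho_\infty>0$. So Theorem 2.2 gives $\sum c_k<\infty$. Applying $\Pi_\pm$ to (2.2), we have
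$$(\theta_\infty\pm\rho_\infty-\theta_k)\Pi_\pm u_{k+1}=\sigma_kb_k\Pi_\pm u_k+c_k\Pi_\pm s_k.$$
For large $k$, the vectors $y_k^\pm=\Pi_\pm u_k/\|\Pi_\pm u_k\|$ therefore satisfy
$$y_{k+1}^\pm=\pm\frac{b_k}{|b_k|}\,y_k^\pm+O(c_k).$$
Choose $\gamma_{k+1}=\gamma_k\bar b_k/|b_k|$ for these $k$. The sequences $(\pm1)^k\gamma_ky_k^\pm$ have summable increments, and their limits $y_\pm$ satisfy (2.15). □

In case (ii) the planes $\operatorname{span}\{u_k,u_{k+1}\}$ converge to $\operatorname{span}\{y_+,y_-\}$. A Rayleigh–Ritz step on the last two iterates thus recovers two eigenpairs in the limit.

Case (ii) also requires $\|t_k\|\to\infty$, so it can be removed by shortening long corrections. The effect is like that of Wilkinson's shift in the symmetric QR algorithm [2, Chapter 8]. We record this side result, which is not used later.

**Proposition 2.5.** *If $t$ satisfies* (2.1) *and is replaced by $t/\max\{1,\|t\|\}$, then $\rho'^2\leqslant\frac12(1+\xi^2)\rho^2$.*

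*Proof.* If $\|t\|\leqslant1$, then $c^2\geqslant1/2$ and (2.3) gives the result. Otherwise put $\tau=1/\|t\|$, $\beta=\operatorname{Re}b$ and $\kappa=\operatorname{Re}(b-\eta)$, where $s$ and $\eta$ belong to the original $t$. The shortened correction has inner residual $\tilde s=(1-\tau)r+\tau s$, and
$$\rho^2-\|\tilde s\|^2=\tau(\rho^2-\|s\|^2)+\tau(1-\tau)\|r-s\|^2\geqslant\tau\omega\rho^2+\tau(1-\tau)\kappa^2.$$
By (2.4) it changes the Rayleigh quotient by $\beta-\tau\kappa/2$. Minimizing over $\kappa$ shows that
$$(\beta-\tau\kappa/2)^2+\tfrac12\tau(1-\tau)\kappa^2\geqslant(1-\tau)\beta^2.$$
Moreover $\beta^2+\|p\|^2=\rho^2-(\operatorname{Im}\eta)^2\geqslant\omega\rho^2$. Thus (2.3), with $c^2=\sigma^2=1/2$, gives
$$\rho^2-\rho'^2\geqslant(1-\tau)\beta^2+\tfrac12\|p\|^2+\tfrac12\tau\omega\rho^2\geqslant\tfrac12\omega\rho^2.\qquad\square$$

### 2.3 Comparison with the inexact RQI

The inexact RQI takes $u_{k+1}=w_{k+1}/\|w_{k+1}\|$, where $\|(A-\theta_kI)w_{k+1}-u_k\|\leqslant\xi$. It admits no bound like (2.6) for any $\xi>0$.

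To see this, choose integers $L\geqslant N$ with $N/L+\sqrt{2/N}\leqslant\xi$. Let $A=\operatorname{diag}(1,2,\ldots,n)$ and
$$u_k=\frac1{\sqrt{2N}}\sum_{j=1}^N\big(x_{k+j+2L}+(-1)^kx_{k+j}\big),\qquad1\leqslant k\leqslant n-2L-N.$$
Then $\theta_k=k+L+(N+1)/2$, while $\rho_k$ depends on neither $k$ nor $n$.

Take $w_{k+1}=u_{k+1}/L$. The vector $(A-\theta_kI)w_{k+1}$ is within $N/L$ of the translate of $u_k$ by one index, and that translate is at distance $\sqrt{2/N}$ from $u_k$. So these vectors are iterates of the inexact RQI. Their Rayleigh quotients travel arbitrarily far as $n$ grows.

## 3 The inexact simplified JD method with CG and MINRES

### 3.1 The method and convergence analysis

Let $n\geqslant3$ and let $K$ be a fixed Hermitian positive definite preconditioner. As usual, the correction equation is preconditioned by the operator $K_u=PKP$ on $u^\perp$. Put
$$T=K_u^{-1}C,\qquad z=K_u^{-1}r,\qquad\mathcal K_m=\operatorname{span}\{z,Tz,\ldots,T^{m-1}z\}.$$
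The $m$th MINRES iterate is the $t\in\mathcal K_m$ minimizing $s^*K_u^{-1}s$, where $s=Ct+r$. The $m$th CG iterate is the $t\in\mathcal K_m$ with $s\perp\mathcal K_m$; this Galerkin definition does not require $C$ to be definite.

In Algorithm 1 we now take $t_k$ to be the $m_k$th iterate of either solver. Here $m_k\leqslant n-1$ is any index at which (2.1) holds, for example the first.

We call $(A,K)$ *nondegenerate* if the following two conditions hold.

- **(N1)** The eigenvalues of $A$ are simple, and so are those of the pencil $(A-\lambda_1I,K)$ compressed to $x_1^\perp$.
- **(N2)** For all $i\neq j$, every eigenvector $v$ of the pencil $(A-\frac12(\lambda_i+\lambda_j)I,K)$ compressed to $W_{ij}=\{x_i,x_j\}^\perp$ satisfies $|x_i^*Kv|\neq|x_j^*Kv|$.

**Theorem 3.1.** *Let $(A,K)$ be nondegenerate. There is a null subset $\mathcal N$ of the unit sphere, depending only on $A$ and $K$, with the following property. For every $u_1\notin\mathcal N$ and every $\xi\in[0,1)$, preconditioned CG and MINRES can meet* (2.1) *at every step, and Algorithm 1 converges to an eigenpair as in Theorem* 2.4(i)*, however the indices $m_k$ are chosen.*

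We first show that the hypothesis is generic.

**Proposition 3.2.** (a) *If $A$ has simple eigenvalues, then $(A,K)$ is nondegenerate for almost every $K$.* (b) *If $K$ is not a multiple of $I$, then $(A,K)$ is nondegenerate for almost every $A$.*

*Proof.* (a) Write $K$ in the eigenbasis of $A$. The discriminant of each compressed pencil is a polynomial in the entries of $K$ and is nonzero at $K=I$. So for almost every $K$ all these pencils have simple eigenvalues.

Now fix such a block of $K$ on $W_{ij}$, and fix the functional $x_j^*K$ on $W_{ij}$. The functional $x_i^*K$ on $W_{ij}$ is still free. Each of the $n-2$ eigenvector directions excludes only a null set of its values, and Fubini's theorem gives (N2).

(b) The Hermitian form $Q(v)=|x_i^*Kv|^2-|x_j^*Kv|^2$ on $W_{ij}$ has trace $V(x_i)-V(x_j)$, where $V(x)=\|Kx\|^2-(x^*Kx)^2$. This trace is real analytic on the connected manifold of orthonormal pairs. It is positive when $x_i$ bisects two eigenvectors of $K$ with different eigenvalues and $x_j$ is a third eigenvector. So for almost every pair $Q\neq0$, and the cone $\{Q=0\}$ is null in $W_{ij}$.

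Under $A=X\Lambda X^*$, null sets of Hermitian matrices correspond to null sets for the product of Haar and Lebesgue measure. We may therefore fix $x_i,x_j,\lambda_i,\lambda_j$ and let the restriction $A_W$ of $A$ to $W_{ij}$ range over all Hermitian operators. With $K_W$ the compression of $K$, the operator
$$K_W^{-1/2}\big(A_W-\tfrac12(\lambda_i+\lambda_j)I\big)K_W^{-1/2}$$
is an invertible affine function of $A_W$. Almost every Hermitian operator has simple eigenvalues and no eigenvector in a prescribed null cone. This proves (N2). The same argument with one eigenpair fixed proves (N1). □

The proof of Theorem 3.1 needs two lemmas. The first is essentially the theorem of Batterson and Smillie [3]. We include a short volume argument for completeness and claim no novelty for it.

**Lemma 3.3.** *Let $A$ have simple eigenvalues. Let $D$ be the set of vectors whose components $x_i^*u$ are all nonzero and whose Rayleigh quotient is not an eigenvalue. The exact RQI map $u\mapsto(A-\theta I)^{-1}u$ is a local diffeomorphism on $D$. The set $E$ of vectors whose orbit stays in $D$ and, after normalization, satisfies Theorem* 2.4(ii) *is null.*

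*Proof.* The map changes the phases of the components only by locally constant signs. On $y_i=\log|x_i^*u|$ it acts by
$$\Psi(y)_i=y_i-\log|\lambda_i-\theta(y)|.$$
With $w_j=e^{2y_j}/\sum_ie^{2y_i}$ we have $\partial\theta/\partial y_j=2w_j(\lambda_j-\theta)$. The Jacobian matrix of $\Psi$ is thus a rank one update of $I$, with determinant $1+2\sum w_j=3$. Moreover, $\Psi$ is injective, because $\theta(y)$ is the unique real root of $\sum_ie^{2\Psi(y)_i}(\lambda_i-\theta)^3=0$.

For an orbit starting in $E$, the limit $\theta_\infty$ is not an eigenvalue. Otherwise the component along its eigenvector would eventually dominate, contrary to (2.15). Hence there is an integer $M$ with $\|\Psi^k(y)\|\leqslant M(k+1)$ for all $k\geqslant0$. The set $E_M$ of all such $y$ satisfies
$$3^k\operatorname{vol}(E_M)=\operatorname{vol}(\Psi^kE_M)=O(k^n),$$
so it is null. □

Let $F_m$ denote one outer step with $m$ inner steps of a given solver, regarded as a map on projective space. The coefficients of $t$ in the Krylov basis solve an $m\times m$ linear system, and we take $F_m$ to be defined where that system is nonsingular. It is rational in the real coordinates of an affine chart.

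**Lemma 3.4.** *Under* (N1)*, each $F_m$, $1\leqslant m\leqslant n-1$, is defined and is a local diffeomorphism outside a closed null set.*

*Proof.* By rationality it suffices to find one point at which $F_m$ is defined and has a nonsingular derivative.

Use unnormalized vectors $u=x_1+\varepsilon f$ with $f\perp x_1$. After division by $\varepsilon$, the residual and the Krylov basis are smooth in $(\varepsilon,f)$, also at $\varepsilon=0$. There they become the data of the same solver for $C_0t=-C_0f$, where $C_0$ is the positive definite restriction of $A-\lambda_1I$ to $x_1^\perp$. Choose a basis of $x_1^\perp$ in which the forms of $K$ and $C_0$ are $I$ and $\operatorname{diag}(\nu_j)$, with $0<\nu_1<\cdots<\nu_{n-1}$.

If $f$ has at least $m$ nonzero coordinates, the limiting $m\times m$ system is nonsingular. Near such an $f$,
$$F_m(x_1+\varepsilon f)=x_1+\varepsilon\Phi(\varepsilon,f),\qquad\Phi(0,f)_j=\pi(\nu_j)f_j,$$
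with $\Phi$ smooth. Here $\pi$ has degree at most $m$ and $\pi(0)=1$. It is orthogonal to all polynomials of degree less than $m$ for the weights $\nu_j^l|f_j|^2$, where $l=2$ for CG and $l=3$ for MINRES.

In particular, $F_{n-1}$ is defined almost everywhere. It solves the correction equation exactly, so by (2.2) it is the RQI map, and Lemma 3.3 applies.

Let $m\leqslant n-2$, and take $f$ with exactly its first $m+1$ coordinates nonzero. The derivative of $\Phi(0,\cdot)$ at $f$ is block triangular. The block for $j>m+1$ is $\operatorname{diag}(\pi(\nu_j))$. It is nonsingular, since the zeros of the orthogonal polynomial $\pi$ lie in $(\nu_1,\nu_{m+1})$.

On the subspace of the first $m+1$ coordinates, orthogonality means that
$$\nu_j^l|f_j|^2\pi(\nu_j)=\kappa(f)\prod_{i\leqslant m+1,\ i\neq j}(\nu_j-\nu_i)^{-1}.$$
Here $\kappa$ is real and nonzero, depends only on the moduli $|f_j|$, and is homogeneous of degree two. So $\Phi(0,\cdot)$ preserves phases up to sign and sends $\log|f_j|$ to $\log|\kappa|-\log|f_j|$ plus a constant. The Jacobian matrix in these variables is $\mathbf 1g^*-I$, where $\mathbf 1$ is the vector of ones and $g^*\mathbf 1=2$. Its eigenvalues are $\pm1$.

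Hence the derivative of $\Phi(\varepsilon,\cdot)$ at $f$ is nonsingular for small $\varepsilon\neq0$. □

*Proof of Theorem 3.1.* Let $Z$ be the union of the complement of $D$ and the exceptional sets of Lemma 3.4. Let $\mathcal N$ consist of the points that reach $Z\cup E$ under some finite, possibly empty, composition of the maps $F_m$. Local diffeomorphisms pull null sets back to null sets, and there are countably many compositions. So $\mathcal N$ is null.

Let $u_1\notin\mathcal N$. Then every $u_k$ avoids $Z\cup E$. In particular $r_k\neq0$, and (2.1) holds after at most $n-1$ inner steps. Suppose that case (ii) of Theorem 2.4 occurs. If $m_k=n-1$ for all large $k$, then some $u_k$ lies in $E$, which is excluded. So there is a subsequence along which $m_k\leqslant n-2$ and
$$u_k\to u=(y_++y_-)/\sqrt2,$$
where $y_\pm$ are unit multiples of two eigenvectors $x_i,x_j$. At this limit,
$$\theta=\tfrac12(\lambda_i+\lambda_j),\qquad r=\rho_\infty(y_+-y_-)/\sqrt2,\qquad Cr=0.$$

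Along the subsequence, $r_k-p_k$ is a multiple of $t_k$ and so lies in $\mathcal K_{n-2}$. Since $p_k\to0$ and linear dependence passes to limits, the vectors $r,z,Tz,\ldots,T^{n-3}z$ at $u$ are linearly dependent. Thus for some $0\leqslant l\leqslant n-3$,
$$T^lz\in S=\operatorname{span}\{r,z,\ldots,T^{l-1}z\}.$$
As $Tr=0$, the space $S$ is a proper $T$-invariant subspace of $u^\perp$ containing $r$ and $z$.

The operator $T$ is self-adjoint in the $K$-inner product on $u^\perp$. So it has an eigenvector $v\in u^\perp$ that is $K$-orthogonal to $S$:
$$Cv=\nu K_uv,\qquad v^*r=v^*Kz=0,\qquad v^*Kr=0.$$
The second relation gives $v\in W_{ij}$. The first then shows that $v$ is an eigenvector of the compressed pencil in (N2). The third gives $|x_i^*Kv|=|x_j^*Kv|$, a contradiction. □

The proof shows that an orbit approaching a 2-cycle could meet the tolerance only by exact solves, and exact solves repel it. For $K=I$ both sides in (N2) vanish, and an inexact step remains acceptable arbitrarily near a bisector. We now show that such steps can make the 2-cycle attracting.

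### 3.2 An example of nonconvergence

**Theorem 3.5.** *For every $\xi\in(1/\sqrt3,1)$ there are a $4\times4$ diagonal matrix with simple eigenvalues and a nonempty open set of starting vectors with the following property. Algorithm 1, with unpreconditioned MINRES stopped as soon as* (2.1) *holds, falls under case* (ii) *of Theorem* 2.4*. For $\xi=2/3$ one can take $\operatorname{diag}(6,-6,8,9)$.*

*Proof.* Choose $R_0\in(1/2,1)$ with $R_0/(1+R_0)<\xi^2$. Then choose $\mu>1$ with $\mu^2|3-4R_0|<1$, and let $\nu>\mu$ solve
$$\mu(1+\mu\nu-\nu^2)=1.\tag{3.1}$$
Let $A=\operatorname{diag}(\alpha_1,\ldots,\alpha_4)=\operatorname{diag}(1,-1,\mu,\nu)$ and $\chi(\lambda)=\prod(\lambda-\alpha_i)$. Put $L=\chi'(\nu)/\mu>0$. Then (3.1) is equivalent to $(1-L)/\nu=\mu^{-2}$.

The iteration commutes with diagonal unitary matrices, so we may follow the moduli of the components. In this proof subscripts on vectors denote components. We take $u$ positive and introduce coordinates $\zeta,y,g$ by
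$$u_3=\zeta,\qquad u_4=y\zeta^2,\qquad u_1^2-u_2^2=h\zeta^2,\qquad g=2h+\mu+1/\mu.$$
All estimates below are for $\zeta\to0$, uniformly for $(y,g)$ in compact subsets of $\{y>0,\ g<0\}$. With $B=A-\theta I$ we have
$$\theta=(h+\mu)\zeta^2+O(\zeta^4),\qquad\rho=1+O(\zeta^2),\qquad G:=u^*B^{-1}u=g\zeta^2+O(\zeta^4).$$
Since $B$ is nonsingular and $G\neq0$, the operator $C$ is nonsingular on $u^\perp$.

*The first MINRES step.* We have $r^*Cr=u^*B^3u=O(\zeta^2)$. The third component of $Cr=B^2u-\rho^2u$ is $(\mu^2-1)\zeta+O(\zeta^3)$. So the squared relative residual after one step is
$$1-\frac{(r^*Cr)^2}{\rho^2\|Cr\|^2}=1-O(\zeta^2),$$
and the tolerance is not met.

*The second MINRES step.* The vector $q$ with components $q_i=1/(\chi'(\alpha_i)u_i)$ is orthogonal to $u$, $Au$ and $A^2u$. Hence $\mathcal K_2=\{u,q\}^\perp$. Partial fractions give $u^*B^{-1}q=-1/\chi(\theta)$. Put
$$e=G\chi(\theta)B^{-1}q,\qquad f=B^{-1}u+e,$$
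so that $u^*e=-G$ and $f\perp u$.

For $t\in\mathcal K_2$, write $B(u+t)=\gamma u+s$, where $s=Ct+r$. Premultiplying by $f^*$ and by $e^*$ gives
$$f^*s=1,\qquad\gamma G=e^*s.$$
As $C$ is nonsingular, $s$ ranges over the whole affine plane $\{s\perp u:f^*s=1\}$. The minimal residual is therefore $s=f/\|f\|^2$, and the new iterate is parallel to
$$w=B^{-1}\Big(u+\frac{G}{e^*f}\,f\Big).$$

Since $\chi(0)=-\mu\nu$, we have
$$e_1,e_2=O(\zeta^2),\qquad e_3=O(\zeta),\qquad e_4=-\frac{g}{Ly}+O(\zeta^2).$$
Put $R=L^2y^2/g^2$. Then $e^*f=1/R+O(\zeta^2)$ and $\|f\|^2=1+1/R+O(\zeta^2)$, so
$$\frac{\|s\|^2}{\rho^2}=\frac R{1+R}+O(\zeta^2).\tag{3.2}$$
The components of $w$ are
$$w_1=u_1(1+\theta+gR\zeta^2)+O(\zeta^4),\qquad w_2=-u_2(1-\theta-gR\zeta^2)+O(\zeta^4),$$
$$w_3=\zeta/\mu+O(\zeta^3),\qquad w_4=(1-L)y\zeta^2/\nu+O(\zeta^4).$$
Normalizing $w$ gives $h'=\mu^2(3h+2\mu+2gR)+O(\zeta^2)$. The new coordinates are thus
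$$\zeta'=\zeta/\mu+O(\zeta^3),\qquad y'=y+O(\zeta^2),\qquad g'=H(y,g)+O(\zeta^2),\tag{3.3}$$
where
$$H(y,g)=\mu^2\Big(3g+\frac{4L^2y^2}g\Big)+\frac{(\mu^2-1)^2}\mu.$$

*A trapping region.* Set
$$g_0=-\frac{(\mu^2-1)^2}{\mu\,(\mu^2(3+4R_0)-1)},\qquad y_0=\frac{|g_0|\sqrt{R_0}}L.$$
At $(y_0,g_0)$ we have $R=R_0$, $H=g_0$ and $|\partial H/\partial g|=\mu^2|3-4R_0|<1$. Hence there are small compact intervals $J_y$ and $J_g$, centered at $y_0$ and $g_0$, such that $H$ maps $J_y\times J_g$ into the interior of $J_g$ and $R/(1+R)<\xi^2$ on $J_y\times J_g$.

Start with $g\in J_g$, with $y$ in the middle half of $J_y$, and with $\zeta>0$ sufficiently small. As long as $(y,g)\in J_y\times J_g$, MINRES stops after exactly two steps by (3.2). By (3.3), $\zeta$ then decreases geometrically and $g$ remains in $J_g$. The accumulated change of $y$ is of the order of the square of the initial $\zeta$, so $y$ remains in $J_y$.

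By induction this holds at every step, and $\rho_k\to1$. These starting vectors form a set with nonempty interior.

For $\xi=2/3$, take $R_0=3/4$, $\mu=4/3$ and $\nu=3/2$, and multiply $A$ by $6$. □

For the exact method the term $4L^2y^2/g$ is absent from $H$, and $\partial H/\partial g=3\mu^2>1$. It is therefore the inner error that stabilizes the cycle. We do not know whether convergence from almost every starting vector holds without preconditioning for CG, or for MINRES with $\xi\leqslant1/\sqrt3$. The results of Section 2 apply in these cases as well.
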